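\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\vc}{\mathrm{vc}}

\title{EF(X) Orientations: Short Proofs for\\ Binary Valuations and Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fair orientation problem the agents are the vertices of a multigraph, and every edge is a good that must go to one of its two endpoints. For additive binary valuations, Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis~\cite{KNPSV} characterize the instances that have an envy-free (EF) orientation by four graph properties. We give a short proof of this theorem. Earlier proofs build an initial orientation for each property and then propagate it through the graph. We instead halve every set of parallel edges valued by both endpoints and round along a spanning tree, after which only the root has to be checked.

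We also simplify their algorithms for minimum-charity EF and EFX (\emph{envy-free up to any good}) orientations. For additive non-negative integer valuations these run in time $W^{\bO(\tw)}(n+m)^{\bO(1)}$, where $\tw$ is the treewidth and $W\ge2$ bounds an agent's value for the edges shared with any one neighbor. Marking the bundles that come from a single neighbor lets one elimination routine solve both problems, with no problem-specific recurrences.
\end{abstract}

\section{Introduction}\label{sec:intro}

Indivisible goods cannot always be divided without envy. Much of fair division is therefore concerned with recognizing the instances where this is possible, and with weaker requirements such as EFX. Christodoulou, Fiat, Koutsoupias and Sgouritsa~\cite{CFKS} proposed to study these questions on graphs. Each good is an edge that matters only to its endpoints, and an allocation that gives every good to one of its endpoints is an \emph{orientation}.

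Kanellopoulos et al.~\cite{KNPSV} study EF and EFX orientations of multigraphs. Their main structural theorem says exactly which instances with binary valuations have an EF orientation. Their other headline result determines the complexity of both problems for polynomially-bounded weights and small treewidth or vertex cover number, which answers a question of Deligkas, Eiben, Goldsmith and Korchemna~\cite{DEGK}. In this paper we reprove both results in full, without assuming any statement of~\cite{KNPSV}.

\subsection{Related Work}

\paragraph{Binary valuations.}
Misra and Sethia~\cite{MS} decide the existence of EF orientations of simple graphs with binary valuations in polynomial time. For multigraphs, the closest work besides~\cite{KNPSV} is the earlier paper of Li, Sun, Suzuki and Xing~\cite[Lemma~3]{LSSX}. It contains essentially the same characterization,\footnote{Their arXiv version forms components without first deleting the edges valued by only one endpoint. These edges do have to be deleted, as in~\cite{KNPSV}: a path $i,j,k$ in which only $i$ values $ij$, and both $j$ and $k$ value $jk$, has no EF orientation.} with the shortest previous proof that we know. For sufficiency they run a labeling algorithm with four initializations. For necessity they ask which endpoint holds the majority of each set of parallel edges; we use this idea of theirs. Directing a spanning tree away from a root is a standard device. Hsu~\cite[Lemmas~5 and~6]{Hsu} applies it in bi-valued symmetric multigraphs to get partial EF orientations, which a separate lemma then extends.

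\paragraph{Structural parameters.}
EFX orientations are NP-hard to find on graphs of constant vertex cover number when weights are written in binary~\cite{DEGK}. Bla\v{z}ej, Gupta, Ramanujan and Strulo~\cite{BGRS} give a linear-time algorithm for symmetric binary valuations and constant treewidth. The idea of recording a capped \emph{revenue} and a \emph{demand} for each agent is taken from~\cite{KNPSV}. Our elimination routine is a form of bucket elimination; see Dechter~\cite{Dechter}.

\paragraph{Charity.}
Caragiannis, Gravin and Huang~\cite{CGH} proposed leaving goods unallocated in order to achieve fairness. The problem of leaving as few edges as possible unoriented is due to~\cite{KNPSV}.

\subsection{Our Contributions}

In Section~\ref{sec:binary} we prove the characterization for additive binary valuations~\cite[Theorem~5]{KNPSV}. The proofs in~\cite{KNPSV,LSSX} grow an orientation step by step, relying at each step on what the agents already hold. Our orientation is written down at once, by the same rule for all four properties. The rule leaves at most one envious vertex per component, and we are free to choose that vertex. The four properties serve only to make this choice.

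In Section~\ref{sec:tw} we obtain the two $W^{\bO(\tw)}(n+m)^{\bO(1)}$ algorithms of~\cite[Theorems~14 and~23]{KNPSV}, for additive integer valuations, with parallel edges, non-symmetric values and charity. The original proofs are two dynamic programs over nice tree decompositions. The one for EFX needs a long case analysis, because strong envy towards an agent depends on what that agent receives from third parties. We remove this dependence before looking at the decomposition, by letting an agent declare that the edges it takes from one neighbor are all it takes. Fairness then becomes a condition on one sum at each vertex.

For completeness, Sections~\ref{sec:hard} and~\ref{sec:transfer} prove the matching lower bounds. These reductions were already short. Apart from one change that avoids a preprocessing step, they are those of~\cite{KNPSV}. Table~\ref{tab:compare} summarizes the comparison for the other proofs.

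\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
\textbf{Statement} & \textbf{Earlier proofs} & \textbf{This paper}\\
\hline
Characterization, & Initial orientation for each property, & One rounding rule,\\
sufficiency & then propagation \cite{KNPSV,LSSX} & one vertex to check\\
\hline
Characterization, & Induction on tree levels \cite{KNPSV}; & Majority count,\\
necessity & majority digraph \cite{LSSX} & following \cite{LSSX}\\
\hline
Treewidth plus & Separate EF and EFX recurrences & One elimination routine\\
shared weight & for each node type \cite{KNPSV} & for both problems\\
\hline
\end{tabular}
\caption{The ingredients of the earlier proofs and of ours.}\label{tab:compare}
\end{table}

\section{Preliminaries}

Multigraphs are undirected and have no loops. For $G=(V,E)$ we put $n=|V|$ and $m=|E|$, and $E_{ij}$ is the set of edges joining $i$ and $j$. A \emph{circuit} is a closed walk that repeats no edge; it may repeat vertices. We write $[0,W]=\{0,1,\dots,W\}$.

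A \emph{tree decomposition} of $G$ is a tree with a bag $B_t\subseteq V$ at each node $t$, such that any two adjacent vertices share a bag, and the bags containing any given vertex form a non-empty subtree. Its width is $\max_t|B_t|-1$, and the least possible width is the \emph{treewidth}. As usual, a decomposition given as input is taken to have polynomial size. We write $\vc$ for the vertex cover number.

\subsection{Model and Problem Definitions}

Each agent $i\in V$ has an additive valuation $v_i$ on $E$. The \emph{weights} $v_i(e)$ are non-negative integers, and $v_i(e)=0$ unless $i$ is an endpoint of $e$. An instance is \emph{binary} if all weights are $0$ or $1$, \emph{symmetric} if the endpoints of each edge agree on its weight, and \emph{simple} if it has no parallel edges.

A \emph{partial orientation} consists of disjoint bundles $X_i\subseteq E$, where $X_i$ contains only edges incident to $i$. Its \emph{charity} is the number of edges in no bundle, and it is an \emph{orientation} if this number is $0$. Put
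\[
v_i^-(P)=\max_{e\in P}v_i(P\setminus\{e\})\quad\text{for }P\neq\varnothing,\qquad v_i^-(\varnothing)=0.
\]
Agent $i$ \emph{envies} $j$ if $v_i(X_i)<v_i(X_j)$, and \emph{strongly envies} $j$ if $v_i(X_i)<v_i^-(X_j)$. A partial orientation is \emph{EF} if there is no envy, and \emph{EFX} if there is no strong envy.

\textsc{EF Orientation} asks whether an EF orientation exists. \textsc{Min-Charity EF Orientation} asks for the least charity of a partial EF orientation. The two EFX problems are analogous.

\section{EF Orientations}

\subsection{The Characterization for Binary Valuations}\label{sec:binary}

Fix a binary instance. Let $G'=(V,E')$ consist of the edges that have weight $1$ for both endpoints, and let $p_{ij}=|E'\cap E_{ij}|$. Call the pair $ij$ a \emph{link} of multiplicity $p_{ij}$ if $p_{ij}>0$. The links form a simple graph $H$ on $V$ with the same components as $G'$. Let $s_i$ be the number of edges that $i$ alone values.

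Moving such an edge to $i$ creates no envy, so we consider only orientations in which $i$ holds all $s_i$ of them. Edges that nobody values are oriented arbitrarily. It remains to choose the numbers $x_{ij}=|X_i\cap E'\cap E_{ij}|$, subject to $x_{ij}+x_{ji}=p_{ij}$. We have $v_i(X_i)=s_i+\sum_kx_{ik}$ and $v_i(X_j)=x_{ji}$. Hence $i$ does not envy $j$ if and only if
\begin{equation}\label{eq:ef}
s_i+\sum_{k\ne j}x_{ik}\ \ge\ x_{ji}-x_{ij}.
\end{equation}
In particular, envy occurs only along links, and the components of $H$ can be treated separately.

\begin{observation}\label{obs:half}
Direct the links in any way. For each link, of multiplicity $p$, give $\lceil p/2\rceil$ of its edges to the head and $\lfloor p/2\rfloor$ to the tail. Then $i$ envies nobody if
\begin{enumerate}
\item[(a)] $i$ holds at least half of some link, or
\item[(b)] $s_i\ge1$, or $i$ lies on two links of multiplicity at least $2$.
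\end{enumerate}
\end{observation}

\begin{proof}
The right side of~\eqref{eq:ef} is at most $1$. Under (b), the left side is at least $1$ for every $j$. If $i$ holds at least half of the link $ik$, then the left side is at least $1$ for $j\ne k$, and the right side is at most $0$ for $j=k$.
\end{proof}

\begin{theorem}[Characterization {\cite[Theorem~5]{KNPSV}}]\label{thm:char}
An instance with additive binary valuations has an EF orientation if and only if each component $C$ of $G'$ has one or more of these properties:
\begin{enumerate}
\item some circuit of $C$ visits at least three vertices;
\item some vertex $i$ of $C$ has $s_i\ge1$;
\item some link of $C$ has even multiplicity;
\item $C$ is a single vertex.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a component $C$ and a spanning tree $T$ of its links.

($\Leftarrow$) Given a root $r$ in $C$, direct $T$ away from $r$. Direct the other links at $r$ towards $r$ and the remaining links arbitrarily, and split the edges as in Observation~\ref{obs:half}. Every vertex other than $r$ is the head of a link, so by (a) only $r$ can be envious.

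If some link lies outside $T$, let $r$ be one of its endpoints; then $r$ is a head too. So suppose that all links lie in $T$. A circuit as in Property~1 passes consecutively through three distinct vertices $j,r,k$, since otherwise it would alternate between two. A closed walk in a tree crosses each link an even number of times, so $p_{rj},p_{rk}\ge2$ and (b) applies to $r$. Under Property~2 take $r$ with $s_r\ge1$ and use (b). Under Property~3 take $r$ on an even link and use (a). Under Property~4 there is no link along which to envy.

($\Rightarrow$) Take an EF orientation. A link outside $T$ closes a cycle of $H$, which gives Property~1. Otherwise $C$ has more vertices than links, so some vertex $r$ holds a strict majority of no link: $x_{rk}\le x_{kr}$ for all $k$. If $r$ lies on no link, we have Property~4. If it does, choose $j$ with $p_{rj}$ largest. If $x_{rj}=x_{jr}$, we have Property~3. If $x_{rj}<x_{jr}$, then by~\eqref{eq:ef} either $s_r\ge1$, which is Property~2, or $x_{rk}\ge1$ for some $k\ne j$. In the last case $p_{rj}\ge p_{rk}\ge2x_{rk}\ge2$, so there is a circuit $r,j,r,k,r$ and Property~1 holds.
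\end{proof}

The linear-time algorithms of~\cite[Theorems~6 and~7]{KNPSV} follow as they do there.

\begin{corollary}
For additive binary valuations, \textsc{EF Orientation} and \textsc{Min-Charity EF Orientation} can be solved in time $\bO(n+m)$.
\end{corollary}

\begin{proof}
Radix sorting the edges gives the links, their multiplicities and the numbers $s_i$. By the proof above, Property~1 holds exactly when the links of $C$ do not form a tree or two links of multiplicity at least $2$ meet. So all four properties can be tested in linear time.

A partial EF orientation is an EF orientation of the edges that are kept. A component with none of the properties must therefore lose at least one of its own edges. If it has a link of multiplicity at least $3$, deleting one edge of that link gives Property~3. Otherwise it is a simple tree with all $s_i=0$. No subtree with an edge then has any of the properties, so all its edges must be deleted, and this suffices by Property~4.
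\end{proof}

\subsection{Hardness Results}\label{sec:hard}

An instance of \textsc{Target Outdegree Orientation} is a simple graph $G=(V,E)$ with edge weights $w$ and vertex targets $c$, written in unary. After reversing all arcs, the question is whether some orientation gives every vertex $u$ weight exactly $c(u)$. We use the following known results.
\begin{itemize}
\item The problem is W[1]-hard parameterized by vertex cover number, XNLP-hard parameterized by pathwidth~\cite{BCW}, and XALP-hard parameterized by treewidth~\cite{BS}.
\item \textsc{Unary Bin Packing} with $k$ bins reduces in polynomial time to instances with $\vc\le k$~\cite[full version]{BCW}. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $N^{o(k)}$ on inputs of length $N$~\cite{BDW}.
\end{itemize}

\begin{theorem}[{\cite[Theorem~12]{KNPSV}}]\label{thm:hard}
On simple symmetric instances with polynomially-bounded weights, \textsc{EF Orientation} is W[1]-hard, XNLP-hard and XALP-hard for the parameters vertex cover number, pathwidth and treewidth, respectively. Under the ETH it cannot be solved on these instances in time $n^{o(\vc)}$.
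\end{theorem}

\begin{proof}
Take an instance $(G,w,c)$ with $n$ vertices and put $L=w(E)$. We may assume $L=\sum_uc(u)\ge1$, as other instances are trivial. Add vertices $a,b$, an edge $ab$ of weight $(n+1)L$, and for each $u\in V$ an edge $au$ of weight $L+c(u)$ and an edge $bu$ of weight $L$. (The edges $bu$ replace the preprocessing in~\cite{KNPSV}.)

If the targets can be met, also give $ab$ to $b$, each $au$ to $a$, and each $bu$ to $u$. Then $a$ and $b$ each get $(n+1)L$, and $u$ gets $L+c(u)$. Every vertex gets at least the weight of its heaviest edge, so there is no envy.

Conversely, in an EF orientation $b$ holds $ab$, because its other edges weigh only $nL$. Then $a$ needs $(n+1)L$, so it holds every $au$. Then $u$ needs $L+c(u)$, so it gets at least $c(u)$ from $E$. Since $w(E)=\sum_uc(u)$, every target is met exactly.

Finally, add isolated vertices until no weight exceeds the number of vertices. The construction takes logarithmic space and raises each parameter by at most $2$.
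\end{proof}

\section{EFX Orientations}

\subsection{From EF to EFX Orientations}\label{sec:transfer}

\begin{corollary}[{\cite[Corollary~21]{KNPSV}}]\label{cor:hard}
Theorem~\ref{thm:hard} also holds for \textsc{EFX Orientation}.
\end{corollary}

\begin{proof}
To an instance of \textsc{EF Orientation} add vertices $y,z$, an edge $yz$ of weight $1$, and edges of weight $0$ from $y$ and $z$ to all old vertices. This takes logarithmic space and raises each parameter by at most $2$. An EF orientation extends to an EFX orientation: give $yz$ to $y$ and the other new edges to the old vertices. Conversely, take an EFX orientation in which, say, $y$ holds $yz$. Then $y$ holds nothing else, or $z$ would strongly envy it. So every old vertex holds an edge that nobody values, and any envy towards it would be strong. The orientation of the old edges is thus EF.
\end{proof}

\subsection{Parameterization by Treewidth plus Maximum Shared Weight}\label{sec:tw}

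The \emph{maximum shared weight} is $\max_{i\ne j}v_i(E_{ij})$. Let $W$ be the larger of this number and $2$. We first rewrite EFX so that what $i$ demands on account of $j$ is decided within $E_{ij}$.

In a partial orientation, call $X_{ij}=X_i\cap E_{ij}$ a \emph{share} of $i$. A \emph{marking} selects some of the non-empty shares. It is \emph{honest} if every marked share is the whole bundle of its holder. For adjacent $i,j$, define the \emph{demand}
\[
d_{ij}=\begin{cases}v_i^-(X_{ji})&\text{if $X_{ji}$ is marked,}\\ v_i(X_{ji})&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:mark}
A partial orientation is EFX if and only if it has an honest marking with $v_i(X_i)\ge d_{ij}$ for all adjacent $i,j$. It is EF if and only if these inequalities hold with no share marked.
\end{lemma}

\begin{proof}
We have $v_i(X_j)=v_i(X_{ji})$. This proves the claim for EF and shows that only adjacent agents can envy each other. Under an honest marking, $d_{ij}$ is $v_i^-(X_j)$ or $v_i(X_j)$, so the inequalities imply EFX. For the converse, mark every non-empty share that is a whole bundle. If $X_{ji}$ stays unmarked, then $X_j$ is empty or contains an edge outside $E_{ij}$, which is worthless to $i$. In both cases $v_i(X_j)=v_i^-(X_j)$. Thus $d_{ij}=v_i^-(X_j)$ for all adjacent $i,j$, and EFX gives the inequalities.
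\end{proof}

The next lemma does not involve fairness. Let $(M,+,0)$ be a finite commutative monoid, and let $A\subseteq M$ contain $0$. A \emph{list} is a set of vectors in $M^V$, each with a cost.

\begin{lemma}\label{lem:elim}
Suppose we are given a tree decomposition of $G$ of width $\tw$ and, for each adjacent pair $ij$, a list of vectors that vanish outside $\{i,j\}$. With $|M|^{2(\tw+1)}(n+m)^{\bO(1)}$ operations one can find the least total cost of choosing one vector from each list so that the sum lies in $A^V$, or report that there is no such choice.
\end{lemma}

\begin{proof}
Two operations preserve the optimum. In both, a vector that arises several times keeps its least cost.
\begin{itemize}
\item \emph{Merge} two lists: replace them by the list of all pairwise sums, adding the costs.
\item \emph{Close} a vertex $i$ in one list, provided that all other lists vanish at $i$: discard the vectors whose $i$-th coordinate is outside $A$, and reset that coordinate to $0$ in the rest.
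\end{itemize}
Root the decomposition. Place the list of each pair $ij$ at a node whose bag contains $i$ and $j$, and place a list $\{0\}$ of cost $0$ at every node. Process the nodes from the leaves up. At a node $t$, merge all its lists, close the vertices of $B_t$ that are not in the parent's bag, and move the result to the parent. At the root, close the whole bag.

A list at a node always vanishes outside the bag of that node. So closing $i$ at $t$ is allowed: all other lists are at nodes outside the subtree of $t$, and no bag there contains $i$. For the same reason every list has at most $|M|^{\tw+1}$ vectors, which gives the running time. The final list is either empty, or $\{0\}$ with the optimal cost.
\end{proof}

\begin{theorem}[{\cite[Theorems~14 and~23]{KNPSV}}]\label{thm:tw}
For additive non-negative integer valuations on a multigraph with a given tree decomposition of width $\tw$, both \textsc{Min-Charity EF Orientation} and \textsc{Min-Charity EFX Orientation} can be solved in time $W^{\bO(\tw)}(n+m)^{\bO(1)}$.
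\end{theorem}

\begin{proof}
We may assume that $G$ has an edge, so $\tw\ge1$. Let $M=[0,W]\times[0,W]\times\{0,1,2\}\times\{0,1\}$, with the operation
\[
(r,d,q,\ell)+(r',d',q',\ell')=\bigl(\min\{r+r',W\},\ \max\{d,d'\},\ \min\{q+q',2\},\ \max\{\ell,\ell'\}\bigr).
\]
Let $A$ consist of the elements with $r\ge d$ and $(q,\ell)\ne(2,1)$.

A marked partial orientation is obtained by choosing, independently for each adjacent pair $ij$, disjoint shares $X_{ij},X_{ji}\subseteq E_{ij}$ and their marks. For EF we allow no marks. The cost of such a choice is $|E_{ij}\setminus(X_{ij}\cup X_{ji})|$. Its vector has $i$-th coordinate
\[
\bigl(v_i(X_{ij}),\ d_{ij},\ \mathbf 1[X_{ij}\ne\varnothing],\ \mathbf 1[X_{ij}\text{ is marked}]\bigr),
\]
the analogous $j$-th coordinate, and $0$ elsewhere. The list of $ij$ consists of these vectors, each with its least cost.

Sum the chosen vectors, and let $(r,d,q,\ell)$ be the $i$-th coordinate. Then $r=\min\{v_i(X_i),W\}$, and $d\le W$ is the largest demand of $i$. So $r\ge d$ says that all demands of $i$ are met. The condition $(q,\ell)\ne(2,1)$ says that if $i$ has a marked share, then it has no other non-empty share. By Lemma~\ref{lem:mark}, the optimum in Lemma~\ref{lem:elim} is therefore the minimum charity. Since $|M|=6(W+1)^2$, it is found within the stated time.

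It remains to compute the lists. A non-empty set $P$ has $v_j^-(P)=v_j(P)-\min_{e\in P}v_j(e)$. So the vector of a choice is determined by its marks and by six numbers:
\[
v_i(X_{ij}),\qquad v_j(X_{ij}),\qquad \min_{e\in X_{ij}}v_j(e),
\]
and the same three with $i$ and $j$ exchanged. Here the minimum is $\infty$ exactly when the share is empty. Scan the edges of $E_{ij}$, giving each to $i$, to $j$ or to charity, and keep the least cost of every six-tuple reached so far. Each step updates sums and minima, and there are at most $(W+2)^6$ tuples. At the end, try the at most four allowed markings of each tuple.
\end{proof}

A tree decomposition of width at most $2\tw+1$ can be computed in time $2^{\bO(\tw)}n$ for a simple graph of treewidth $\tw$~\cite{Korhonen}, and parallel edges do not affect treewidth. We obtain the following.

\begin{corollary}\label{cor:poly}
For additive valuations with polynomially-bounded non-negative integer weights, both minimum-charity problems can be solved in time $(n+m)^{\bO(\tw)}$ on multigraphs of treewidth $\tw\ge1$.
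\end{corollary}

As $\tw\le\vc$, Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard} show that under the ETH this exponent is optimal up to a constant factor.

\section{Conclusion}

With binary valuations, halving all links along a spanning tree reduces the construction of an EF orientation to the choice of one root per component. With general weights, one mark per share lets EFX be handled by the same elimination routine as EF. The running time of that routine still depends on the maximum shared weight. Our argument does not answer the question of~\cite{KNPSV} whether the maximum weight of a single edge can take its place.

\end{document}
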